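\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper, total={6in, 10in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ecc}{\operatorname{ecc}}

\title{On the Price of a Spanning Tree for Coverage with Periodic Rendezvous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $k$ robots starts at a common vertex of a graph with $n$ vertices and
unit-length edges. It must visit every vertex, and the whole team must meet at
least once every $p$ steps. We determine how much cover time and cover length
are lost, in the worst case, by confining the robots to a spanning tree. If the
tree is chosen knowing $k$ and $p$, the loss is $\Theta(\min\{k,\log 2p\})$ for
time and $\Theta(\log(2\min\{k,p\}))$ for length. If only $p$ is known, it is
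$\Theta(p)$ for both. Allowing period $(1+\eps)p$ on the tree, for
$0<\eps\le1$, replaces $p$ by $\min\{p,1/\eps\}$ in these bounds. If $p$ is
unknown, there is a threshold at four. For $c>4$, every graph has one spanning
tree that, when used with period $cp$, has loss bounded in terms of $c$ alone,
for all $k$, all $p$ and both objectives. For $c<4$, there are graphs of maximum
degree three in which every spanning tree has loss $n^{\Omega(1)}$ for some $k$
and $p$.
\end{abstract}

\noindent\textbf{Keywords}: Multi-Robot Coverage; Periodic Rendezvous; Spanning
Trees; Simultaneous Approximation; Vehicle Routing.

\section{Introduction}

A common way to plan the coverage of a terrain is to divide it into cells, choose
a spanning tree of the resulting graph, and route the robots on that
tree~\cite{HK}. Motivated by this practice, Aldana-Galv\'an et al.~\cite{AG}
studied the optimal coverage of a tree by $k$ robots. They considered two
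objectives, time and total length, and introduced variants in which the team
meets periodically to share information. They proved that both of these variants
are NP-hard.

In this paper we examine the step that comes before their problems: \emph{what is
lost when the terrain is replaced by a spanning tree?} Without rendezvous, and
with a common starting vertex, only a constant factor is lost. It suffices to
take a breadth-first search tree and either split its depth-first tour among the
robots (for time) or give it to one robot (for length). With rendezvous, the
entire team has to come close to every vertex, and deleting edges can make this
much more expensive. The answer then depends on what is known about the mission
when the tree is chosen.

We use the model of~\cite{AG} on a connected graph $G$ with $n\ge2$ vertices. All
robots start at a given vertex $s$. In one step, each robot crosses an edge or
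waits. A \emph{covering strategy} $S$ consists of $k$ walks that together visit
every vertex. Its \emph{time} $t(S)$ is the number of steps, and its
\emph{length} $l(S)$ is the total number of edge crossings. A \emph{rendezvous}
is a time at which all robots occupy the same vertex. For real $P\ge1$, we say
that $S$ has \emph{period} $P$ if it ends with a rendezvous and consecutive
rendezvous are at most $P$ steps apart. We write $t^*(G,k,P)$ and $l^*(G,k,P)$
for the minimum time and the minimum length of such a strategy.

Let $T$ be a spanning tree of $G$ and let $k,p$ be positive integers. To
compensate for the missing edges, we may allow the period on $T$ to be longer by
a factor $c\ge1$, called the \emph{stretch}. The \emph{time loss} and the
\emph{length loss} of $T$ are
\[
\frac{t^*(T,k,cp)}{t^*(G,k,p)}\qquad\text{and}\qquad
\frac{l^*(T,k,cp)}{l^*(G,k,p)}.
\]
For each objective and each stretch we have three problems.

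\begin{itemize}
\item \textbf{Tailored Tree Problem (TTP)} Given $G$, $s$, $k$ and $p$, find a
spanning tree of minimum loss.
\item \textbf{Given Period Tree Problem (GPTP)} Given $G$, $s$ and $p$, find a
spanning tree that minimizes the worst loss over all $k$.
\item \textbf{Universal Tree Problem (UTP)} Given $G$ and $s$, find a spanning
tree that minimizes the worst loss over all $k$ and $p$.
\end{itemize}

The \emph{price} of a problem is the supremum of its optimal value over all $G$
and $s$. For $0\le\eps\le1$ we put
\[
\nu:=\min\{p,1/\eps\},
\]
with $\nu=p$ if $\eps=0$. Table~\ref{tab} lists our results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Problem & Stretch & Time & Length\\
\hline
TTP  & $1+\eps$ & $\Theta(\min\{k,\log 2\nu\})$ & $\Theta(\log(2\min\{k,\nu\}))$\\
GPTP & $1+\eps$ & $\Theta(\nu)$ & $\Theta(\nu)$\\
UTP  & fixed $c<4$ & $n^{\Omega(1)}$ & $n^{\Omega(1)}$\\
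UTP  & $4+\eps$, $\eps>0$ & $O(1/\eps^2)$ & $O(1/\eps)$\\
\hline
\end{tabular}
\caption{Worst-case loss of the best spanning tree.}
\label{tab}
\end{table}

Thus, when the period is known, any stretch larger than one makes the loss
bounded. When it is unknown, the critical stretch is exactly four, and knowing
the size of the team does not help. The lower bounds in the first two rows hold
for planar graphs, and the one in the third row for graphs of maximum degree
three. A universal tree of bounded loss can be computed in polynomial time with
stretch $8+\eps$, and with stretch $4+\eps$ if $G$ is planar.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:ttp} develops
the common tools and treats the TTP. Sections~\ref{sec:gptp} and~\ref{sec:utp}
treat the GPTP and the UTP, and Section~\ref{sec:concl} states some open problems.

\section{Related work}\label{sec:related}

Agmon, Hazon and Kaminka~\cite{AHK} studied how the choice of a spanning tree
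affects the cover time of a team that does not have to meet. Periodic
connectivity was considered by Hollinger and Singh~\cite{HS}, and coverage under
permanent proximity constraints by Mutzari, Aumann and Kraus~\cite{MAK}. We know
of no earlier bound on the loss caused by a spanning tree under periodic
rendezvous.

If the meeting point never moves, coverage becomes distance-constrained vehicle
routing. Nagarajan and Ravi~\cite{NR} gave an $O(\log(1/\eps))$-approximation for
that problem which exceeds the distance bound by a factor $1+\eps$. They group
the vertices by the slack left after reaching them. Dufay, Mathieu and
Zhou~\cite{DMZ} divide lengths by this slack in their analysis for trees. The
weights in Lemma~\ref{lem:stations} are based on these ideas, combined with tour
splitting~\cite{FHK}.

Our universal tree follows the method of Goel and Post~\cite{GP}, who constructed
one tree that is good for every single-sink buy-at-bulk cost function. They
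select layers whose costs change geometrically and join them by shallow-light
trees~\cite{KRY}. Their guarantee concerns total routing cost, and they give no
matching lower bound. Here we have to control the largest distance to each layer,
and we identify the best possible factor for it.

The number four is the optimal deterministic ratio for online
bidding~\cite{CKNY}. It is also the price of hierarchy for $k$-center clustering
with centers inside their clusters. There the upper bound was obtained by
Gro\ss{}wendt from the doubling framework of Lin et al.~\cite{LNRW}, and the
lower bound is due to Arutyunova and R\"oglin~\cite{AR}; the ratio eight is
attainable in polynomial time~\cite{DL}. The result of~\cite{AR} is the closest
to our Theorem~\ref{thm:four-lower}, and it also uses a product space with
rapidly growing factors. It concerns nested partitions of a metric space into
prescribed numbers of clusters. Our bound concerns spanning trees of an
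unweighted graph of degree three, and it persists when a polynomial loss is
allowed.

\section{Tailored Tree Problem (TTP)}\label{sec:ttp}

We begin with three lemmas that are used throughout the paper. We write $\|K\|$
for the number of edges of a graph $K$, and $\ecc$ for the largest distance from
$s$ in $G$. A set of vertices or a subgraph \emph{$x$-dominates} a graph if every
vertex of that graph is within distance $x$ of it. Let $w_G(x)$ be the least
number of edges of a subtree that contains $s$ and $x$-dominates $G$.

A strategy of period $P$ can be cut, at some of its rendezvous, into
\emph{rounds} of at most $P$ steps. The vertices at which these rounds begin and
end are the \emph{meeting points}.

\begin{lemma}\label{lem:lower}
Let $S$ be a covering strategy for $G$ with $k$ robots and period $P$.
\begin{itemize}
\item[(a)] The meeting points of any division into rounds $(P/2)$-dominate $G$.
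Moreover, $t(S)\ge w_G(P/2)$ and $l(S)\ge k\,w_G(P/2)$.
\item[(b)] $t(S)\ge\ecc$ and $k\,t(S)\ge l(S)\ge n-1$.
\item[(c)] $S$ can be divided into at most $2t(S)/P+1$ rounds.
\end{itemize}
\end{lemma}

\begin{proof}
A vertex visited in a round is within $P/2$ of one of the two meeting points of
that round. Every robot visits all the meeting points, so it uses at least
$w_G(P/2)$ edges. This proves (a), and (b) is immediate. In a division with the
fewest rounds, any two consecutive rounds together last more than $P$ steps,
which gives (c).
\end{proof}

If the team stays together and follows a depth-first tour of any spanning tree,
it uses time $2(n-1)$ and length $2k(n-1)$. By Lemma~\ref{lem:lower}, this
\emph{joint tour} has loss at most $2k$, and at most $2$ if $p=1$. In the upper
bounds we may therefore assume that $p\ge2$. Also, taking for $G$ a long path
with $s$ at one end shows that every price is at least $1$. Hence a lower bound
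of constant order needs no further proof.

\begin{lemma}\label{lem:mark}
Let $x>0$. The following objects exist and can be found in polynomial time.
\begin{itemize}
\item[(a)] For a tree $K$ containing $s$: a set $Z\subseteq V(K)$ that contains
$s$, $x$-dominates $K$, and satisfies $|Z|-1\le2\|K\|/x$.
\item[(b)] For a set $Z$ that $x$-dominates $G$: a spanning tree $T$ with
$d_T(v,Z)=d_G(v,Z)$ for all $v$, and a subtree $C$ of $T$ containing $Z$ with
$\|C\|\le(2x+1)(|Z|-1)$. If $Z$ is the vertex set of a subtree $K$, we may take
$C=K$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), follow a depth-first tour of $K$ from $s$ and select the positions
divisible by $\lfloor x\rfloor+1$. For (b), grow a breadth-first search forest
from $Z$ and complete it to a spanning tree with $|Z|-1$ edges, using the edges
of $K$ if $K$ is given. Let $C$ consist of $Z$, the added edges, and the forest
paths from their endpoints to $Z$.
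\end{proof}

The next lemma produces all our strategies on trees, apart from the joint tour.

\begin{lemma}\label{lem:stations}
Let $C$ be a subtree of an $n$-vertex tree $T$, and let $s\in Z\subseteq V(C)$.
Let $R\ge1$ be an integer such that $Z$ $R$-dominates $T$, and put
\[
\Phi:=\sum_{v\notin Z}\frac1{R+1-d_T(v,Z)}.
\]
For every $k$, there is a covering strategy $S$ for $T$ of period $2R$ with
\[
t(S)\le2\|C\|+2R|Z|+8R\Phi/k,\qquad
l(S)\le2k\|C\|+2(n-1)+8R\Phi .
\]
\end{lemma}

\begin{proof}
Write $d(v):=d_T(v,Z)$ and call $1/(R+1-d(v))$ the \emph{weight} of $v$. A
breadth-first search from $Z$ partitions the vertices into trees $F_z$ rooted at
$z\in Z$, in which $v$ has depth $d(v)$. Let $\Phi_z$ be the total weight of
$V(F_z)\setminus\{z\}$.

Let $(v_0,v_1,\dots)$ be a depth-first tour of $F_z$ from $z$. Cut the positions
$1,2,\dots$ into consecutive blocks. A block beginning at position $i$ receives
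$\sigma+1$ positions, where $\sigma:=R-d(v_i)$; the last block may be incomplete.
The \emph{trip} of the block goes directly from $z$ to $v_i$, follows the block,
and returns directly to $z$. Its length is at most
$d(v_i)+\sigma+(d(v_i)+\sigma)=2R$. Since it is a shortcut of the tour, its
length is also at most $2\|F_z\|$.

Each position of the block has depth at least $d(v_i)-\sigma$, and thus weight at
least $1/(2\sigma+1)$. So a complete block has weight more than $1/2$. Each edge
is crossed twice, and the vertex reached weighs no more than the deeper endpoint
of that edge. Hence the positions $1,2,\dots$ have total weight at most
$2\Phi_z$, and there are at most $4\Phi_z$ complete blocks. It follows that there
are at most $4\Phi_z+1$ trips, of total length at most $8R\Phi_z+2\|F_z\|$.

The team follows a depth-first tour of $C$ together. On its first visit to each
$z\in Z$ it carries out the trips of $F_z$, $k$ at a time, with idle robots
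waiting at $z$. This takes at most $1+4\Phi_z/k$ rounds of at most $2R$ steps.
Summing over $z$ proves both bounds.
\end{proof}

\subsection{Constructing the tree}

\begin{theorem}\label{thm:ttp-upper}
With stretch $1+\eps$, $0\le\eps\le1$, the price of the TTP is
$O(\min\{k,\log2\nu\})$ for time and $O(\log(2\min\{k,\nu\}))$ for length.
\end{theorem}

\begin{proof}
Let $S$ be an optimal strategy on $G$ for the objective in question, divided into
rounds, and let $Z$ be any set containing its meeting points. Put
$r:=\lfloor p/2\rfloor$ and $R:=r+e$, where $0\le e\le r$ is an integer. Let $T$
be given by Lemma~\ref{lem:mark}(b), and define
\[
H:=\sum_{j=1}^r\frac1{R+1-j}\le1+\ln\Bigl(1+\frac r{e+1}\Bigr).
\]
Suppose that a robot makes $\lambda\le p$ moves in a round. After its $i$-th move
it is within $\min\{i,\lambda-i\}$ of $Z$. The vertices outside $Z$ that it
visits therefore have total weight at most
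\[
2\sum_{j=1}^{\lfloor\lambda/2\rfloor}\frac1{R+1-j}\le\frac{\lambda H}{r},
\]
because the terms of $H$ increase. Summing over all robots and rounds, and using
$R\le2r$, we obtain
\begin{equation}\label{eq:phi}
R\Phi\le2H\,l(S).
\end{equation}

\emph{Time.} The joint tour gives the bound $O(k)$. Let $t:=t(S)$. We may assume
that $p\le t$, since otherwise $S$ has period $t$ and we can replace $p$ by $t$.
By Lemma~\ref{lem:lower}(c), we can choose for $Z$ a set of at most $4t/p$
meeting points. Then $\|C\|=O(t)$ and $R|Z|=O(t)$. Take
$e:=\lfloor\eps r\rfloor$, so that $2R\le(1+\eps)p$ and $r/(e+1)\le\nu$. Since
$l(S)\le kt$, Lemma~\ref{lem:stations} and~\eqref{eq:phi} give time
$O(t\log2\nu)$.

\emph{Length.} Let $K$ be a spanning tree of the subgraph traced by a robot that
moves least, so that $k\|K\|\le l(S)$. Take $Z:=V(K)$, $C:=K$ and
$e:=\max\{\lfloor\eps r\rfloor,\lfloor r/k\rfloor\}$. Then
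$r/(e+1)\le\min\{k,\nu\}$, and Lemma~\ref{lem:stations} gives length at most
$(4+16H)\,l(S)$, which has the required order. If $e=\lfloor\eps r\rfloor$, the
period is admissible and we are done.

Otherwise $ke\le r$, and we reduce the period to $2r$. Carry out the trips one at
a time, and consider a trip from $z$ of length $\lambda$, where
$2r<\lambda\le2r+2e$. The whole team accompanies the robot during its first $e$
moves. While the robot makes its next $\lambda-2e\le2r$ moves, the others return
to $z$ and follow the last $e$ moves of the trip backwards, which takes
$2e\le2r$ steps. They meet the robot there, and all return to $z$ together. This
adds at most $4ek\le4r<2\lambda$ moves, so the total length at most triples.
\end{proof}

\subsection{Matching lower bounds}

\begin{theorem}\label{thm:ttp-lower}
Both bounds of Theorem~\ref{thm:ttp-upper} are tight up to absolute constants for
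all $k$, $p$ and $0\le\eps\le1$, even on planar graphs.
\end{theorem}

\begin{proof}
Put $P:=(1+\eps)p$ and $r:=\lfloor p/2\rfloor$. Let $L\ge1$ be an integer with
$100\cdot3^L\le\nu$, to be chosen below. Define
\[
a:=\lfloor r/(2\cdot3^L)\rfloor,\qquad a_i:=3^{L-i}a\quad(1\le i\le L).
\]
Since $r\ge p/3$ and $p/\nu=\max\{1,\eps p\}$, we have $a\ge15\max\{1,\eps p\}$.
As $P\le2r+1+\eps p$, this gives
\begin{equation}\label{eq:gap}
P+a/2<2r+a-1.
\end{equation}
Also, $\sum_i a_i\le r/4$ and $2\sum_{h>i}a_h=a_i-a$.

A \emph{branch} consists of a path of length $r-\sum_i a_i\ge3r/4$ from $s$ to a
vertex $u_0$, followed by $L$ cycles. The $i$-th cycle is formed by two paths of
length $a_i$ from $u_{i-1}$ to $u_i$. The graph $G$ is a union of branches that
share only $s$, and it is planar. One robot covers a branch and returns to $s$ in
$2r$ steps, by going out along one side of each cycle and back along the other.

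A spanning tree $T$ omits exactly one edge of each cycle. The broken side of the
$i$-th cycle leaves pendant paths of total length $a_i-1$ at $u_{i-1}$ and $u_i$.
Call the end of a longer one the $i$-th \emph{special leaf} of the branch. A
closed walk from $s$ in $T$ that visits the special leaves $i<j$ of one branch
has length at least
\[
2\Bigl(r-\sum_{h\ge j}a_h\Bigr)+a_i-1\ge2r+a-1.
\]
For special leaves in different branches, the length is at least $3r$.
By~\eqref{eq:gap}, a closed walk from $s$ of length at most $P+a/2$ visits at
most one special leaf.

\emph{Time.} Take $k$ branches and the largest admissible $L\le k$. Then
$t^*(G,k,p)\le2r$. Consider a round of a strategy of period $P$ on $T$. At most
two branches contain a meeting point of this round other than $s$, and they have
at most $2L$ special leaves. A robot can visit other special leaves only between
its first and last visits to $s$ in the round, so it visits at most one of them.
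Thus a round visits at most $k+2L\le3k$ of the $kL$ special leaves. By
Lemma~\ref{lem:lower}(c), the time is at least $(L/3-1)P/2$.

\emph{Length.} Take one branch and the largest admissible $L$ with $L3^L\le k$.
Then $l^*(G,k,p)\le2r$. If some meeting point of a strategy on $T$ has depth at
least $a/4$, the length is at least $ka/4\ge kr/(16\cdot3^L)\ge Lr/16$. Otherwise
the walk of a robot in a round extends to a closed walk from $s$ of length at
most $P+a/2$. It visits at most one special leaf, and to do so it needs at least
$2(3r/4-a/4)\ge r$ moves. The length is then at least $Lr$.

In each case, either $L\ge6$ and the loss is $\Omega(L)$, which is the claimed
order, or no such $L$ is available and the claimed bound is of constant order.
\end{proof}

\section{Given Period Tree Problem (GPTP)}\label{sec:gptp}

A large team prefers a tree in which everything can be reached from a few meeting
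points. A smaller team prefers one in which it can move cheaply to where the work
is. Having to serve both raises the price from logarithmic to linear in $\nu$.

\begin{theorem}\label{thm:gptp}
With stretch $1+\eps$, $0\le\eps\le1$, the price of the GPTP is $\Theta(\nu)$ for
each of the two objectives. The lower bounds hold on planar graphs.
\end{theorem}

\begin{proof}
Put $r:=\lfloor p/2\rfloor$ and $P:=(1+\eps)p$.

\emph{Upper bounds.} Let $R:=r+\lfloor\eps r\rfloor$. If $Z$ $r$-dominates $G$
and $T$ is given by Lemma~\ref{lem:mark}(b), then every weight is at most
$1/(\lfloor\eps r\rfloor+1)$, so $R\Phi\le2\nu(n-1)$.

For length, let $Z$ be the vertex set of a tree attaining $w_G(r)$.
Lemmas~\ref{lem:lower} and~\ref{lem:stations} give loss at most $4+16\nu$ for
every $k$.

For time, let $Z$ be a smallest $r$-dominating set containing $s$. Fix $k$ and
put $t:=t^*(G,k,p)$. If $t\ge r$, then $|Z|\le2t/p+2$ by Lemma~\ref{lem:lower},
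and so $r|Z|\le3t$. If $t<r$, then $Z=\{s\}$ and this set $t$-dominates $G$. In
that case we keep the same tree and use $t$ in place of $r$ in the definition of
$R$. In both cases Lemma~\ref{lem:stations} gives time $O(\nu t)$.

\emph{Lower bounds.} We may assume that $\nu\ge1000$. Let
$N:=\lfloor\nu/20\rfloor$ and $a:=\lfloor r/N\rfloor$. Then
$a\ge5\max\{1,\eps p\}$, and therefore $P<2r+a/2$.

A \emph{gadget} has a vertex $y$ and $N^2$ \emph{hubs}. Each hub is joined to $s$
by a path of length $r-a$, called its \emph{handle}, and to $y$ by a path of
length $a$. It also carries $N$ pendant paths of length $a$, whose ends are
called \emph{tips}. All these paths are internally disjoint. Let $G$ consist of
$N$ gadgets that share only $s$. This graph is planar.

We compare two teams. Every vertex is within $r$ of $s$, so a \emph{large team}
of $2rnN$ robots covers $G$ in one round, with time at most $2r$ and length at
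most $2rn$. A \emph{small team} of $N^2$ robots treats the gadgets in turn. Its
robots go from $s$ to $y$ through different hubs, visit the tips in $N$ rounds of
$4a$ steps, and return to $s$. This has period $p$, time at most $6rN$, and
length at most $6rN^3$.

Let $T$ be a spanning tree. Call a gadget \emph{good} if $T$ contains all its
handles, and \emph{bad} otherwise. In a bad gadget, the path from some hub to $s$
passes through $y$. That hub has depth at least $r+a>P/2$, so every strategy of
period $P$ has a meeting point other than $s$ in the gadget. In a good gadget,
the hubs lie in different components of $T-s$, which we call \emph{branches}. A
closed walk from $s$ that visits two tips of good gadgets has length at least
$2r+2a>P+a/2$.

Consider time first. If at least $N/2$ gadgets are bad, the large team needs at
least $N/2$ rounds. Otherwise the good gadgets have at least $N^4/2$ tips. In one
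round, the small team visits at most $2N$ of these tips in the branches of the
two meeting points, and at most one more for each robot. It therefore needs at
least $N^2/6$ rounds. In either case Lemma~\ref{lem:lower}(c) gives loss
$\Omega(N)$.

Now consider length. If some gadget is bad, every robot of the large team must
move, and the loss is at least $N$. Otherwise there are $N^3$ branches, and we
consider the small team. If at least half of the branches contain a meeting point
of depth at least $a/4$, the length is at least
$N^2\cdot(N^3/2)\cdot(a/4)\ge N^4r/16$. If not, fix a branch without such a
point. Take the walk of one robot in one round, and replace all its positions
outside the branch by $s$. Both ends of the resulting walk have depth less than
$a/4$. Hence it visits at most one tip, and to do so it makes at least
$2(r-a/4)\ge r$ moves. Summing over the tips of these branches gives length at
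least $N^4r/2$. Again the loss is $\Omega(N)$.
\end{proof}

\section{Universal Tree Problem (UTP)}\label{sec:utp}

\subsection{Stretch larger than four}

We first merge dominating trees for different radii into one spanning tree, using
the layering method of~\cite{GP}. The parameters $\alpha$ and $\beta$ are needed
only for the polynomial-time construction.

\begin{lemma}\label{lem:nested}
Let $1\le\alpha\le4$, $\beta\ge1$ and $0<\delta\le1$. For each integer $r\ge0$,
let $K(r)$ be a subtree that contains $s$ and $\alpha r$-dominates $G$. Suppose
that $\kappa(r):=\|K(r)\|$ is nonincreasing and that $\kappa(r)\le\beta w_G(r)$.
From $K(0),\dots,K(n)$ we can construct, in polynomial time, a spanning tree $T$
with the following properties.
\begin{itemize}
\item[(a)] For each integer $r\ge0$, some subtree $C$ of $T$ contains $s$,
$4(1+\delta)\alpha r$-dominates $T$, and satisfies $\|C\|\le12\kappa(r)/\delta$.
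\item[(b)] For all $k$ and $p$, there is a covering strategy for $T$ of period
$(4+6\delta)\alpha p$, time $O(\beta/\delta^2)\,t^*(G,k,p)$ and length
$O(\beta/\delta)\,l^*(G,k,p)$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $K(r)=\{s\}$ for $r\ge n$. Put $\rho_0=r_0=0$. As long as
$\kappa(r_{j-1})>0$, let $\rho_j$ be the least integer with
$\kappa(\rho_j)\le\kappa(r_{j-1})/2$, and put $r_j:=2\rho_j$. Let $J$ be the last
index. Since $\rho_j>r_{j-1}$, we have $r_j>2r_{j-1}$, and thus
\begin{equation}\label{eq:doubling}
r_1+\dots+r_j\le4\rho_j,\qquad\kappa(r_j)\le\kappa(r_{j-1})/2.
\end{equation}

We build trees $\{s\}=C_J\subseteq\dots\subseteq C_0$ such that $C_j$ contains
all vertices of $K(r_j)$. Suppose that $C_j$ has been built and $j\ge1$. Apply
Lemma~\ref{lem:mark}(a) to $K(r_{j-1})$ with $x=\delta\alpha r_j$. Join each
selected vertex other than $s$ to $C_j$ by a shortest path of $G$, which has at
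most $\alpha r_j$ edges. Let $G'$ be the union of $C_j$, $K(r_{j-1})$ and these
paths. Then $C_j$ $(1+\delta)\alpha r_j$-dominates $G'$, and
\[
\|G'\|\le\|C_j\|+(1+2/\delta)\,\kappa(r_{j-1}).
\]
By Lemma~\ref{lem:mark}(b), $G'$ has a spanning tree $C_{j-1}$ that contains
$C_j$ and preserves the distances to it.

Since $K(0)$ spans $G$, so does $T:=C_0$. By~\eqref{eq:doubling}, the tree $C_j$
$4(1+\delta)\alpha\rho_j$-dominates $T$, and $\|C_j\|\le6\kappa(r_j)/\delta$.
Given $r$, take the largest $j$ with $\rho_j\le r$. Either $j=J$ and
$\kappa(r_j)=0$, or $r<\rho_{j+1}$ and $\kappa(r_j)<2\kappa(r)$. So $C:=C_j$
proves (a).

For (b), assume that $p\ge2$ and put
\[
r:=\min\bigl\{\lfloor p/2\rfloor,\ \max\{\ecc,\lceil(n-1)/k\rceil\}\bigr\}.
\]
Then $1\le r\le t^*(G,k,p)$. Also $w_G(r)=w_G(p/2)$, because both sides vanish if
$r<\lfloor p/2\rfloor$. Take $C$ from (a), obtain $Z\subseteq V(C)$ from
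Lemma~\ref{lem:mark}(a) with $x=\delta\alpha r$, and put
$R:=\lfloor(4+6\delta)\alpha r\rfloor\le10\alpha r$. Every vertex $v$ satisfies
$d_T(v,Z)\le(4+5\delta)\alpha r$. Hence $d_T(v,Z)\le R$, and the weight of $v$ is
at most $1/(\delta\alpha r)$. Therefore
\[
\|C\|\le\frac{12\beta\,w_G(p/2)}{\delta},\qquad
R|Z|\le10\alpha r+\frac{20\|C\|}{\delta},\qquad
R\Phi\le\frac{10(n-1)}{\delta}.
\]
Now (b) follows from Lemmas~\ref{lem:stations} and~\ref{lem:lower}.
\end{proof}

\begin{theorem}\label{thm:four-upper}
For every $G$, $s$ and $0<\eps\le1$, there is a spanning tree $T$ with the
following property. For all $k$ and $p$, a single covering strategy for $T$ has
period $(4+\eps)p$, time $O(1/\eps^2)\,t^*(G,k,p)$ and length
$O(1/\eps)\,l^*(G,k,p)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:nested} to trees $K(r)$ attaining $w_G(r)$, with
$\alpha=\beta=1$ and $\delta=\eps/6$.
\end{proof}

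\begin{theorem}\label{thm:poly}
Fix $0<\eps\le1$. In polynomial time we can compute a spanning tree that, with
stretch $8+\eps$, has time loss $O(1/\eps^3)$ and length loss $O(1/\eps^2)$ for
all $k$ and $p$. If $G$ is planar, the same holds with stretch $4+\eps$.
\end{theorem}

\begin{proof}
Let $\delta$ be a sufficiently small constant multiple of $\eps$, and let
$\gamma(x)$ be the least size of an $x$-dominating set. We use a subroutine that
returns an $\alpha_0x$-dominating set of size at most $2\gamma(x)$. In general we
can take $\alpha_0=2$: a maximal set of vertices with pairwise distances greater
than $2x$ is $2x$-dominating and has at most $\gamma(x)$ elements. For planar
graphs and fixed $\delta$, Eisenstat, Klein and Mathieu~\cite{EKM} give a
polynomial-time algorithm that, for a given $q$, finds at most $(1+\delta)q$
centers whose covering radius is at most $1+\delta$ times the optimal radius for
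$q$ centers. Trying every $q$ gives $\alpha_0=1+\delta$.

Let $K(0)$ be any spanning tree. For $r\ge1$ put
$x:=\lfloor(1+\delta)r\rfloor$. If $\ecc\le x$, let $K(r):=\{s\}$. Otherwise
$w_G(r)\ge\ecc-r>\delta r$. Applying Lemma~\ref{lem:mark}(a) to a tree attaining
$w_G(r)$ then shows that
\[
\gamma(x)\le1+\frac{2w_G(r)}{\delta r}\le\frac{3w_G(r)}{\delta r}.
\]
Run the subroutine, add $s$, and connect the resulting set by
Lemma~\ref{lem:mark}(b). Since $\alpha_0x\le4r$, this gives a tree $K(r)$ with at
most $2\gamma(x)(8r+1)\le54w_G(r)/\delta$ edges. Finally, replace each $K(r)$ by
a smallest tree among $K(0),\dots,K(r)$. Lemma~\ref{lem:nested} applies with
$\alpha=(1+\delta)\alpha_0$ and $\beta=54/\delta$.
\end{proof}

\subsection{Stretch smaller than four}

We need a form of the classical lower bound for online bidding
(see~\cite{CKNY}), and we include its proof.

\begin{lemma}\label{lem:bid}
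For every $1\le c<4$ there is an integer $m\ge2$ such that no integers
$0=b_0<b_1<\dots<b_J=m$ satisfy
\[
b_1+\dots+b_{j+1}\le c\,b_j+9\qquad\text{for all }0\le j<J.
\]
\end{lemma}

\begin{proof}
Suppose that such a sequence exists for every $m\ge2$. Since
$b_{j+1}\le cb_j+9$, each initial segment has finitely many extensions by one
term. By K\"onig's lemma, there is an infinite increasing sequence that satisfies
all the inequalities. Fix $c<\bar c<4$, put $\sigma_j:=b_1+\dots+b_j$, and for
$j\ge2$ put $y_j:=\sigma_j/\sigma_{j-1}>1$. For large $j$ we have
$\sigma_{j+1}\le\bar c\,(\sigma_j-\sigma_{j-1})$, and hence
\[
y_{j+1}\le\bar c\,(1-1/y_j)\le(\bar c/4)\,y_j.
\]
This implies $y_j\to0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:four-lower}
For every $1\le c<4$ there are $\eta>0$ and arbitrarily large graphs $G$ of
maximum degree three, each with a starting vertex, with the following property.
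For every spanning tree $T$ of $G$ there is a period $p$ for which, with $k=n$
robots and stretch $c$, both losses of $T$ are at least $n^\eta$.
\end{theorem}

\begin{proof}
The idea is that the few meeting points needed for different periods lie in
independent directions, whereas a tree gives each vertex only one route to $s$.
Fix $c<c'<4$, an integer $M\ge1$ with $c(1+2/M)\le c'$, and the integer $m$ given
by Lemma~\ref{lem:bid} for $c'$. Let $N$ be large. The implicit constants below
depend only on $c$.

\emph{A product of spiders.} Put $D_0:=N$ and $D_i:=D_{i-1}^{4m+5}$. For
$1\le i\le m$, let $A_i$ consist of $D_i$ paths of length $i$ with a common
endpoint $o_i$. Let $\Gamma$ be the Cartesian product of $A_1,\dots,A_m$, so that
an edge of $\Gamma$ changes one coordinate along an edge of its factor. It has
$n_0=\prod_i(iD_i+1)$ vertices and diameter at most $m(m+1)$. Define
\[
o:=(o_1,\dots,o_m),\qquad Z_i:=\{u:u_i=o_i\},\qquad
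U_i:=Z_i\cup\dots\cup Z_m.
\]
The set $Z_i$ $i$-dominates $\Gamma$ and has at most $n_0/D_i$ elements. A vertex
outside $U_i$ has degree at most $3mD_{i-1}$. Let $X$ be the set of vertices all
of whose coordinates are leaves. Then $|X|=\prod_iD_i=\Omega(n_0)$.

Put $q_i:=\lceil c'(i+1)\rceil\le4m+4$. We claim that, for every walk from a
vertex of $X$ to $o$, there is an index $i$ such that the walk takes more than
$q_i$ steps to reach $U_i$.

Let $\tau_i$ be the first time the walk is in $U_i$, so that
$\tau_1\le\dots\le\tau_m$. Suppose that $\tau_i\le q_i$ for all $i$. Put
$b_0:=0$. While $b_j<m$, choose $b_{j+1}>b_j$ such that the walk is in
$Z_{b_{j+1}}$ at time $\tau_{b_j+1}$. By that time it has visited
$Z_{b_1},\dots,Z_{b_{j+1}}$. Reaching $Z_b$ from $X$ takes at least $b$ moves in
coordinate $b$, and therefore
\[
b_1+\dots+b_{j+1}\le\tau_{b_j+1}\le c'(b_j+2)+1\le c'b_j+9.
\]
This contradicts the choice of $m$ and proves the claim.

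\emph{The graph $G$.} Let $h:=\lceil\log_2n_0\rceil$ and $\lambda:=(M+2)h$.
Replace each vertex $u$ of $\Gamma$ by a binary tree $B_u$ with root $\hat u$,
height at most $h$, and one leaf for each edge at $u$. Replace each edge by a
path of length $Mh$ between its two leaves. The resulting graph $G$ has maximum
degree three and $n=N^{O(1)}$ vertices. Let $s:=\hat o$.

The roots corresponding to adjacent vertices of $\Gamma$ are within $\lambda$ of
each other, and every vertex of $G$ is within $\lambda$ of a root. Hence the
roots $\hat u$ with $u\in Z_i$ form a $(p_i/2)$-dominating set, where
$p_i:=2(i+1)\lambda$. A team of $n$ robots can visit these roots in turn and
cover the ball of radius $p_i/2$ around each in a single round. Thus
\begin{equation}\label{eq:Gcost}
t^*(G,n,p_i)=O(\lambda n_0/D_i),\qquad l^*(G,n,p_i)=O(n\lambda n_0/D_i).
\end{equation}

\emph{An arbitrary spanning tree.} Let $T$ be a spanning tree of $G$. For each
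$x\in X$, the trees $B_u$ met by the path from $\hat x$ to $s$ in $T$ define a
walk from $x$ to $o$ in $\Gamma$. By the claim, there are an index $i$ and a set
$X'\subseteq X$ with $|X'|\ge|X|/m$ such that, for all $x\in X'$, this walk stays
outside $U_i$ for its first $q_i$ steps. Let $y(x)\ne o$ be its position after
these steps. By following the walks backwards, we see that the number of
$x\in X'$ with a given value of $y(x)$ is at most
\[
(3mD_{i-1})^{4m+4}=O(D_i/N).
\]
So $y(x)$ takes $\Omega(Nn_0/D_i)$ different values.

Let $K$ be a subtree of $T$ that contains $s$ and $(cp_i/2)$-dominates $T$, and
let $x\in X'$. Then $K$ contains every vertex of the path from $\hat x$ to $s$
whose distance from $\hat x$ in $T$ is at least $cp_i/2$. This path has a vertex
in $B_{y(x)}$ whose distance from $\hat x$ in $T$ is at least
\[
q_iMh\ge c'(i+1)Mh\ge c(i+1)\lambda=cp_i/2.
\]
Hence $K$ meets all the trees $B_{y(x)}$, and $w_T(cp_i/2)=\Omega(Nn_0/D_i)$. By
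Lemma~\ref{lem:lower}(a) and~\eqref{eq:Gcost}, both losses at period $p_i$ are
$\Omega(N/\lambda)=\Omega(N/\log N)$. Since $n=N^{O(1)}$, the theorem follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined, up to constant factors, the price of confining a team with a
common start and periodic rendezvous to a spanning tree when the period is known.
When it is unknown, the price is bounded for every stretch above four and
unbounded for every stretch below four. We have not settled the case $c=4$, nor
the best dependence on $\eps$ in Theorem~\ref{thm:four-upper}. We also do not
know whether a stretch below eight can be achieved, with bounded loss, in
polynomial time on all graphs.

The graphs of Theorem~\ref{thm:four-lower} are not planar, so the critical
stretch for planar terrains may be smaller than four. It is at least $4/3$. To
see this, join $s$ to each of $y_1,\dots,y_N$ by $N^2$ internally disjoint paths
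of length six. With $n$ robots, the optimal time is $O(N)$ for $p=6$ and at most
$12$ for $p=12$. A spanning tree $T$ keeps one path to each $y_i$ and omits one
edge from each of the others. Let $c<4/3$. If every $y_i$ carries a pendant path
of length at least two, then $w_T(6c)\ge N$. Otherwise $s$ carries $N^2-1$
pendant paths of length at least four, and $w_T(3c)\ge N^2-1$. In both cases the
loss is $\Omega(N)$. Locating the planar threshold in the interval $[4/3,4]$ is
the main question that we leave open.

\end{document}
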